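\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asp}{Assumption}
\newtheorem{exmp}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\perf}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Price of Imperfect Example Weights\\ in Black-box Metric Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimization of a classification metric that can only be probed, when some weighting of a noisy training distribution approximates the metric up to a slack $\nu$. The existing guarantee multiplies $\nu$ by a polynomial in the number of basis functions that model the weights. We determine what the slack really costs. For binary accuracy under label noise, the smallest regret that can be guaranteed with polynomially many probes of inverse-polynomial precision is exactly $\sqrt{\nu/2}$, for every $\nu\le 1/2$. Exponentially many probes achieve $2\nu$. The lower bound is unconditional and applies to all statistical query algorithms. It rests on a construction that places any two functions with disjoint Fourier spectra on a larger cube, so that one is $L_1$-close to degree $k$ while the other has no weight below degree $Ck$, for arbitrarily large $C$. For unknown concave Lipschitz metrics and any number of classes, we obtain the optimal order $\sqrt{\nu}$ with a number of probes nearly linear in the number of weight coefficients.
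\end{abstract}

\section{Introduction}

A learner often has plenty of data with unreliable labels, and can find out how good a classifier really is only by submitting it for evaluation. \citet{hiranandani2021} approach this problem through example weighting. They model the weights with $L$ basis functions, fit the coefficients by probing the metric, and use the weights to post-shift a class-probability model. Their analysis assumes that some weighting reproduces each linear metric up to a slack $\nu$. Since basis functions are chosen by hand, $\nu$ is rarely zero, and the value of the approach depends on how much a small slack costs.

Their bound on the regret contains a term of order $Lm\nu$, for $m$ classes, further divided by a conditioning parameter. It therefore deteriorates as the basis grows, although a larger basis is the natural way to reduce $\nu$. On the other hand, a learner who was told the best coefficients would have regret at most $2\nu$. Can a better choice of probes get close to this?

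We answer this question exactly. The dependence on $L$ can be removed, but the regret then has order $\sqrt{\nu}$, and no polynomial number of probes improves on it, even by a constant factor. A slack of half a percentage point costs an unrestricted learner at most one point of accuracy. In the worst case it costs every efficient learner five.

The statement is also one about linear models in general. Suppose the conditional mean of a binary label is close in $L_1$ to the span of known features. Common surrogate losses then lose a square root, and one might hope to avoid this with a different loss, with nonlinear functions of the features, or with an adaptive procedure. Our lower bound rules out every such method that can be run with polynomially many statistical queries.

\textbf{Contributions:} (i) We prove that polynomially many probes cannot guarantee a regret below $\sqrt{\nu/2}$ for binary accuracy (Theorem~\ref{thm:lower}). This is the main result. (ii) We match the bound, including its constant, with a multicalibration procedure (Theorem~\ref{thm:upper}). (iii) We construct the extremal functions on the Boolean cube behind the lower bound (Section~\ref{sec:hiding} and Theorem~\ref{thm:fourier}). (iv) We obtain regret $O(\sqrt\nu)$ for unknown concave Lipschitz metrics, with no smoothness or conditioning assumption (Theorem~\ref{thm:general}).

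\textbf{Notations:} We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, and $\Pi_K$ for Euclidean projection onto $K$. We set $\sgn(0)=1$. Finite sets carry the uniform probability measure unless stated otherwise. The \emph{spectrum} of a function on $\F_2^N$ is the set of $\xi$ for which the character $\chi_\xi(z)=(-1)^{\xi\cdot z}$ has a nonzero Fourier coefficient.

\section{Problem Setup}

A classifier is a map $h:\X\to\Delta_m$. The true distribution $D$ and the training distribution $\mu$ on $\X\times[m]$ have class probabilities $\eta^D(x)$ and $\eta^\mu(x)$. Unless indicated otherwise, expectations and inner products $\ip{f}{h}=\E[f(x)\cdot h(x)]$ are taken over the marginal of $\mu$. We speak of \emph{label noise} when $D$ and $\mu$ have the same marginal on $\X$.

\textbf{Evaluation Metrics.} Let $C^D_{ii}[h]=\E_{(x,y)\sim D}[\1(y=i)h_i(x)]$. The metric is $\perf[h]=\psi(C^D_{11}[h],\dots,C^D_{mm}[h])$, and the \emph{regret} of $h$ is $\sup_{h'}\perf[h']-\perf[h]$. Accuracy is the case $\psi(c)=\sum_i c_i$.

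\textbf{Example Weights.} Given basis functions $\phi^1,\dots,\phi^L:\X\to[0,1]$ and coefficients $\alpha\in\R^{Lm}$, let $W_i=\sum_\ell\alpha_i^\ell\phi^\ell$. The weighted training objective is
\[
\E_{(x,y)\sim\mu}\Big[\sum_i W_i(x)\1(y=i)h_i(x)\Big]=\ip{f^\alpha}{h},\qquad\text{where } f_i^\alpha=W_i\,\eta_i^\mu .
\]
We treat the training data as unlimited, so the learner knows $\mu$. The scarce resource is information about $D$.

\textbf{Probes.} We consider three ways of obtaining this information. In each, the learner may be adaptive and randomized.

\begin{exmp}[Metric probe]\label{ex:metric}
The learner submits $h$ and receives a number within a tolerance $\tau$ of $\perf[h]$.
\end{exmp}
\begin{exmp}[Live experiment]\label{ex:live}
The learner submits $h$ and is told whether it classified one fresh, unseen example from $D$ correctly.
\end{exmp}
\begin{exmp}[Statistical query; \citealp{kearns1998}]\label{ex:sq}
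The learner submits any $H:\X\times[m]\to[-1,1]$ and receives a number within $\tau$ of $\E_D[H(x,y)]$.
\end{exmp}

Our algorithms use only metric probes. For accuracy, a metric probe can be simulated with high probability by repeated live experiments, or by one statistical query. Our lower bound holds in all three models.

\section{Iterative Algorithms for Imperfect Weights}

Both algorithms follow the same idea. The fitted weights may be very large on rare examples, but the quantity they model is bounded. We therefore maintain a bounded estimate, and use the basis functions only to test and correct it.

\subsection{Algorithm for Binary Accuracy}

Take the labels to be $\pm1$ and suppose there is only label noise. Let $g=\eta^D_+-\eta^D_-$, and identify a classifier with $s=h_+-h_-:\X\to[-1,1]$. Its accuracy is $\frac12+\frac12\ip gs$ and its regret is $\frac12(\|g\|_1-\ip gs)$. One metric probe thus gives $\ip gu$ to within $2\tau$, for any $u:\X\to[-1,1]$.

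Algorithm~\ref{alg:binary} adjusts an estimate $p$ of $g$ until the residual passes $2L+2$ tests. The factor $w$ makes $|w(g-p)|\le1$, which is what yields the exact constant.

\begin{algorithm}[ht]
\caption{Re-weighted Probing for Binary Accuracy}\label{alg:binary}
\begin{algorithmic}[1]
\STATE \textbf{Input:} features $\{v_1,\dots,v_{2L}\}=\{\phi^\ell\eta^\mu_\pm\}$, scale $a\in(0,1]$, tolerance $\tau$
\STATE Initialize $p=0$
\STATE Set $w=1/(1+|p|)$, \ $q=\max\{a(1+|p|),|p|\}$, \ $u_*=p/q-\sgn p$
\STATE Estimate $\ip{g-p}{u}$ to within $2\tau$ for each $u\in\{wv_1,\dots,wv_{2L},\,wp,\,u_*\}$
\STATE \textbf{If} the estimate for some $u$ exceeds $4\tau$ in absolute value and has sign $\sigma$:
\STATE \quad Set $p\leftarrow\Pi_{[-1,1]}(p+2\tau\sigma u)$ and go to line 3
\STATE \textbf{Output:} $s=\sgn p$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm for General Metrics}

Now let $\psi$ be unknown and concave, and suppose the density of the marginal of $D$ with respect to that of $\mu$ is at most $\kappa$. Let $d=Lm$, and let $v_1,\dots,v_d:\X\to\R^m$ be the centered features $\phi^\ell\eta_i^\mu\,(e_i-\1/m)$, where $e_i$ is the $i$-th unit vector. Define
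\[
K=\Big\{w\in\R^m:\sum_iw_i=0,\ \|w\|_1\le2\kappa\Big\},\qquad
\Omega(u)=\max_{w\in K}\big(w\cdot u-\tfrac12\|w\|_2^2\big).
\]
The function $\Omega$ is convex, with $\nabla\Omega=\Pi_K$. In each round, Algorithm~\ref{alg:general} elicits $d$ smoothed derivatives of the metric, fits a bounded gradient to them, and takes an ascent step.

\begin{algorithm}[ht]
\caption{Ascent with Projected Elicited Gradients}\label{alg:general}
\begin{algorithmic}[1]
\STATE \textbf{Input:} features $v_1,\dots,v_d$, bounds $B,\kappa$, parameters $\eps_0,n_0,T$. Set $\zeta=\eps_0/(md)$, $h^1=\1/m$
\STATE \textbf{For} $t=1$ \textbf{to} $T$ \textbf{do}
\STATE \quad For $z\in[-\zeta,\zeta]^d$, define the classifier $h_z=(1-\eps_0)h^t+\eps_0\1/m+\sum_kz_kv_k$
\STATE \quad For each $k$, let $y_k$ be the average, over $n_0$ uniform draws of $z$, of the probed value of
\[
\big(\perf[h_z]\big|_{z_k=\zeta}-\perf[h_z]\big|_{z_k=-\zeta}\big)/(2\zeta)
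\]
\STATE \quad Let $\hat\alpha$ minimize $\E\,\Omega(\sum_k\alpha_kv_k)-\sum_k\alpha_ky_k$ over $\|\alpha\|_1\le B$
\STATE \quad Set $p^t=\Pi_K(\sum_k\hat\alpha_kv_k)$ and $h^{t+1}=\Pi_{\Delta_m}\big(h^t+p^t/(\kappa\sqrt T)\big)$, pointwise in $x$
\STATE \textbf{Output:} $\hat h=\frac1T\sum_{t=1}^Th^t$
\end{algorithmic}
\end{algorithm}

\section{Hiding a Signal from All Probes}\label{sec:hiding}

This section outlines the lower bound. We want a conditional mean $g$ of typical size $a$ that is within $a^2$ of the model in $L_1$, yet is nearly uncorrelated with every probe that the learner tries.

\subsection{Hiding from the Basis Functions}

It is easy to see how $g$ can be orthogonal to its own approximation $f$. Let $f=g=\pm a$ on almost all inputs. On a rare set, let $g=1$ and let $f$ have a negative spike of $L_1$ mass $a^2$. The two contributions to $\ip fg$ cancel. Lemma~\ref{lem:pair} realizes this picture with two functions $F,G$ on $\F_2^N$ whose spectra are disjoint.

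This does not yet defeat a learner. Products of a few characters in the spectrum of $F$ typically reach the spectrum of $G$, and the learner is free to probe with such products.

\subsection{Hiding from Their Products}

The main step makes the characters of $F$ simple and those of $G$ complicated. This may seem impossible, because a product of two polynomials of degree $k$ has degree at most $2k$. But the characters of $F$ only have to be \emph{close in $L_1$} to low degree, and such approximations need not survive multiplication. We show that they can fail completely: the parity of $r$ bits is a product of two functions of modulus one, each $L_1$-close to degree $o(r)$.

The reason is an asymmetry between two orders of magnitude. The phase $e^{\mathrm i\gamma(x_1+\dots+x_M)}$ can be approximated with degree $O(\gamma^2M)$. Multiplying the parity by this phase lowers the degree needed in $L_1$ by $\Omega(\gamma M)$. So the gain is linear in $\gamma$ and the cost is quadratic. Repeating this at every node of a tree brings both factors down to relative degree $O(\gamma)$ (Lemma~\ref{lem:tree}).

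With one such tree for each character of $G$, we can lift any pair with disjoint spectra (Lemma~\ref{lem:lift}). Placing the resulting function on a secret set of coordinates then hides it from all probes.

\section{Theoretical Guarantees}

We use the approximation assumption of \citet{hiranandani2021}, normalized so that it covers accuracy.

\begin{asp}\label{asp}
For every $\beta\in[-1,1]^m$ there is $\alpha\in\R^{Lm}$ with $\|\alpha\|_1\le B$ such that
\[
\Big|\ip{f^\alpha}{h}-\sum_i\beta_iC^D_{ii}[h]\Big|\le\nu\qquad\text{for all classifiers } h .
\]
\end{asp}

Throughout, $B\ge1$ and $\eps\in(0,1]$. If an estimate $\hat\eta$ is used in place of $\eta^\mu$, the assumption continues to hold with slack $\nu+B\,\E\|\hat\eta-\eta^\mu\|_\infty$.

\begin{thm}[\textbf{Upper bound for accuracy}]\label{thm:upper}
Consider binary accuracy under label noise and Assumption~\ref{asp}, with $\nu\le1/2$. Run Algorithm~\ref{alg:binary} with $a=\max\{\sqrt{2\nu},\eps\}$ and $\tau=\eps^2/(6B+12)$. It makes $O(LB^2/\eps^4)$ metric probes, and its regret is at most $\sqrt{\nu/2}+\eps$.
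\end{thm}

\begin{thm}[\textbf{Matching lower bound}]\label{thm:lower}
Fix $\nu\in(0,1/2]$, $\eps>0$ and $c\ge1$. There is a constant $B$ such that, for infinitely many $L$, there is a finite family of binary label-noise problems with the following properties.
\begin{itemize}
\item They share the same $\mu$, whose marginal is uniform on a Boolean cube, and the same $L$ basis functions, which are conjunctions. Each satisfies Assumption~\ref{asp} with $\nu$ and $B$.
\item Consider any learner that makes at most $L^c$ probes in one of Examples~\ref{ex:metric}--\ref{ex:sq}, with tolerance $L^{-c}$ where applicable. For a uniformly random member of the family and a suitable valid oracle, its accuracy regret is at least $\sqrt{\nu/2}-\eps$ with probability at least $1-\eps$.
\end{itemize}
\end{thm}

Since $B$ and $\eps$ stay fixed as $L$ grows, Theorem~\ref{thm:lower} applies to every learner whose number of probes and inverse tolerance are polynomial in $L$, $B$ and $1/\eps$. The optimal regret for such learners is therefore exactly $\sqrt{\nu/2}$. The lower bound follows from a statement about the cube.

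\begin{thm}[\textbf{Extremal functions}]\label{thm:fourier}
For all $a\in(0,1]$, $\eps>0$ and $C>1$, there are integers $R,k\ge1$, a function $g:\{\pm1\}^R\to[-1,1]$, and a real polynomial $f$ of degree at most $k$, such that
\[
\hat g(I)=0\ \text{ whenever }|I|<Ck,\qquad \|g\|_1\ge a-\eps,\qquad\|g-f\|_1\le a^2 .
\]
\end{thm}

Orthogonality to $f$ alone forces $\|g\|_1^2\le\E g^2=\E[g(g-f)]\le\|g-f\|_1$. The theorem says that orthogonality to all polynomials of $C$ times the degree forces nothing more.

The obstacle in Theorem~\ref{thm:lower} is the number of probes, and not a lack of statistical information. The next observation is standard.

\begin{prop}[\textbf{Unrestricted learners}]\label{prop:net}
Under Assumption~\ref{asp}, accuracy regret $2\nu+4\eps$ is achievable with $(1+2B/\eps)^{Lm}$ metric probes of tolerance $\eps$. With probability $0.99$, it is also achievable from $O(Lm\log(3B/\eps)/\eps^2)$ labeled examples from $D$, by exhaustive search.
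\end{prop}

Finally, the order $\sqrt\nu$ extends to black-box metrics.

\begin{thm}[\textbf{Upper bound for general metrics}]\label{thm:general}
Let $\psi$ be an unknown concave function on $[0,1]^m$ that is $1$-Lipschitz in the $\ell_1$ norm. Suppose Assumption~\ref{asp} holds and the density ratio of the marginals is at most $\kappa$. With suitable parameters and probability at least $1-\delta$, Algorithm~\ref{alg:general} has regret at most $\sqrt{8\kappa\nu}+\eps$. It makes
\[
O\big(Lm\,\kappa^2B^2\eps^{-6}\log(2Lm\kappa/(\eps\delta))\big)
\]
metric probes of tolerance $\Omega(\eps^3/(BLm^2))$. If $\psi$ is $1$-Lipschitz in the $\ell_2$ norm, the assumption is needed only for $\|\beta\|_2\le1$.
\end{thm}

Under label noise ($\kappa=1$), this is within a factor of $4$ of optimal for every $m\ge2$. To see this, add classes that never occur to the problems in Theorem~\ref{thm:lower}. All proofs are in the appendices.

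\section{Related Work}

\textbf{Methods for black-box metrics.} The closest work is \citet{hiranandani2021}, whose model and assumption we adopt; see also \citet{jiang2020}. Their regret bound is for smooth concave metrics and well-conditioned probes, and they prove no lower bound. It also covers finite training samples, and it can be better than ours when $\nu$ is very small compared with $1/L$. For linear bandits with arbitrary action features, polynomially many queries can amplify misspecification by about the square root of the dimension \citep{du2020,lattimore2020}. Those instances do not arise from bounded class probabilities, and they do not determine the dimension-free rate studied here.

\textbf{Methods for misspecified models.} Algorithm~\ref{alg:binary} is a multicalibration procedure \citep{hebert2018} with prediction-dependent weights, as in \citet{gopalan2022}. Line 5 of Algorithm~\ref{alg:general} minimizes a matching loss \citep{auer1995}. \citet{gollakota2023} use these tools to obtain square-root guarantees for single-index models. The order $\sqrt\nu$ is what one expects from them, and our contribution on this side is the exact constant and the treatment of unknown non-smooth metrics. The latter uses randomized smoothing \citep{flaxman2005} and online gradient ascent \citep{zinkevich2003}. Square roots are familiar from surrogate regret bounds \citep{bartlett2006}, and \citet{li2026} show that squared-loss minimization can have $L_1$ error of the order of the square root of the optimum. These results concern particular losses, whereas Theorem~\ref{thm:lower} concerns all statistical query algorithms.

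\textbf{Methods for query lower bounds.} Hiding a function with no low-degree weight on secret coordinates is a standard technique \citep{blum1994}, and we use the block form of \citet{sherstov2011}. \citet{dachman2015} and \citet{diakonikolas2021} apply such arguments to classes that are \emph{far} in $L_1$ from low-degree polynomials. In our instances the model consists of those polynomials, and the conditional mean is \emph{close} to it. Polynomial $L_1$ regression \citep{kalai2008} does not help here, because it fits the noisy labels and not their mean. Our use of polynomial growth bounds follows the literature on approximate degree \citep{paturi1992}. The pair in Lemma~\ref{lem:pair} borrows from the difference sets of \citet{mcfarland1973} and uses a bent function \citep{rothaus1976}.

\section{Conclusion and Discussion}

We have shown that a slack $\nu$ in the weighting model costs exactly $\sqrt{\nu/2}$ in binary accuracy under a polynomial probing budget, and order $\sqrt\nu$ for concave metrics under label noise. Better choices of probes cannot improve this worst case.

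The lower bound has three limitations. First, the hard weights take large values of both signs on a rare set, as Assumption~\ref{asp} allows. We do not determine the optimal rate when the weights must be nonnegative, or bounded by an absolute constant. Second, the bound is superpolynomial but not exponential, and it takes effect only for very large $L$. Third, a learner who sees a labeled validation sample, or reconstructs one from exact evaluations, can apply Proposition~\ref{prop:net}. For such a learner our result is evidence of computational hardness, and a proof from a standard cryptographic assumption remains open.

\appendix

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:fourier}}

The argument has four steps.
\begin{itemize}
\item Build an extremal pair with disjoint spectra (Lemma~\ref{lem:pair}).
\item Factor the parity into two functions that are $L_1$-close to low degree (Lemmas~\ref{lem:phase} and~\ref{lem:tree}).
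\item Encode a point of $\F_2^N$ so that exactly one character is complicated (Lemma~\ref{lem:encode}).
\item Add up these encodings to lift the pair (Lemma~\ref{lem:lift}).
\end{itemize}
We call a function \emph{$\delta$-close to degree $k$} if it is within $L_1$ distance $\delta$ of a polynomial of degree at most $k$. Polynomials may have complex coefficients. For a real function, taking the real part does not increase the error.

\begin{lem}[An extremal pair]\label{lem:pair}
For $a\in(0,1]$ and $\eps>0$, there are $N$ and $F,G:\F_2^N\to\R$ with disjoint spectra such that $G\not\equiv0$, $\E G=0$, $|G|\le1$, $\|G\|_1\ge a-\eps$ and $\|G-F\|_1<a^2$.
\end{lem}

\begin{proof}
Choose positive integers $j,t$ with $a_0=2^j/t\in(a-\eps/2,a)$. Let $I=\F_2^j\times\F_2^j$ and $n=|I|=4^j$. Let $V$ be a vector space over $\F_2$ of large size $q$. Let $A_1,\dots,A_t$ be the coordinate subspaces of $V^t$, and let $A_s^*=A_s\setminus\{0\}$. We first build a pair $F_0,G_0$ on a domain with a position part and a label part.

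\emph{The domain.} The position is $x=(x_i)_{i\in I}$, with $x_i\in V^t$. Call each $c\in[t]^I$ a \emph{cell}. The label part consists of a triple $(z_c,u_c,u'_c)\in\F_2\times\F_2^j\times\F_2^j$ for every cell. For $i=(i',i'')\in I$, put
\[
y_{c,i}=(-1)^{z_c+i'\cdot u_c+i''\cdot u_c'+i'\cdot i''}.
\]
Up to sign, the $y_{c,i}$ are distinct nontrivial characters of the label part. Those from different cells are independent. Summing first over $i''$ shows that $|\sum_iy_{c,i}|=2^j$ everywhere.

\emph{The functions.} Let $R_{c,i}(x)=\prod_{l\ne i}\1(x_l\in A^*_{c_l})$. Let $\mathcal P_i$ partition the cells into classes of $t$ cells that agree outside coordinate $i$. The function $R_{c,i}$ depends on $c$ only through its class $\Lambda\in\mathcal P_i$, so we also write it $R_{\Lambda,i}$. Define
\[
G_0=\frac1t\sum_{c,i}y_{c,i}\,\1(x_i\in A_{c_i})\,R_{c,i},\qquad
E_0=\frac qt\sum_i\sum_{\Lambda\in\mathcal P_i}\1(x_i=0)\,R_{\Lambda,i}\prod_{c\in\Lambda}(1+y_{c,i}),
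\]
and $F_0=G_0-E_0$.

\emph{Spectra.} Expand both functions in characters of the label part. Only the $y_{c,i}$ occur in $G_0$. A product of labels from two or more different cells is not a multiple of any $y_{c,i}$. Hence the coefficients of $y_{c,i}$ in $G_0$ and in $F_0$ are, respectively,
\[
\tfrac1t\,\1(x_i\in A_{c_i})R_{c,i}\qquad\text{and}\qquad\tfrac1t\big(\1(x_i\in A_{c_i})-q\1(x_i=0)\big)R_{c,i}.
\]
As a function of $x_i$, the first is constant on each coset of $A_{c_i}$, and the second sums to zero on each coset. So $F_0$ and $G_0$ have disjoint spectra. Also, every frequency of $G_0$ has a nonzero label part.

\emph{Norms.} Both functions vanish outside the event $\mathcal A$ that every $x_i$ lies in $\bigcup_sA_s$. On $\mathcal A$ there are three cases.
\begin{itemize}
\item If no $x_i$ is zero, a single cell contributes to $G_0$, and $|G_0|=2^j/t=a_0$.
\item If exactly one $x_i$ is zero, then $G_0$ is an average of $t$ signs.
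\item If two or more are zero, then $G_0=0$.
\end{itemize}
Thus $|G_0|\le1$. Given $\mathcal A$, the $x_i$ are independent, and each is zero with probability $\pi=1/(1+t(q-1))$. Each product in $E_0$ is nonnegative and has mean one over the labels. Therefore, as $q\to\infty$,
\[
\E\big[|G_0|\mid\mathcal A\big]\ge a_0(1-\pi)^n\to a_0,\qquad
\E\big[|E_0|\mid\mathcal A\big]=\frac qt\,n\pi(1-\pi)^{n-1}\to\frac n{t^2}=a_0^2 .
\]
Fix $q$ so that the first quantity exceeds $a-\eps$ and the second is below $a^2$.

\emph{Removing the conditioning.} Take $T$ independent copies of the domain, and evaluate $G_0$ on the first copy in which $\mathcal A$ occurs:
\[
G=\sum_{s=1}^TG_0(\text{copy }s)\prod_{s'<s}\1(\text{copy }s'\notin\mathcal A).
\]
Define $F$ from $F_0$ in the same way. For large $T$ the claimed norm bounds hold. Consider a frequency of the $s$-th term of $G$. Its component in copy $s$ lies in the spectrum of $G_0$, so that component has a nonzero label part. In particular $\E G=0$. The terms of $F$ with index below $s$ do not depend on copy $s$, and those with index above $s$ depend only on its position part. The $s$-th term of $F$ has its component in the spectrum of $F_0$. So the frequency occurs in no term of $F$.
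\end{proof}

\begin{lem}[Linear gain at quadratic cost]\label{lem:phase}
On $\{\pm1\}^M$, let $S=\sum_jx_j$ and $P=\prod_jx_j$. Let $0<|\gamma|\le1/2$ and $\delta_*=e^{-\gamma^2M/6}$. Then $e^{\mathrm i\gamma S}$ is $\delta_*$-close to degree $2\gamma^2M$, and $Pe^{\mathrm i\gamma S}$ is $\delta_*$-close to degree $(1-|\gamma|/8)M$.
\end{lem}

\begin{proof}
By conjugation we may assume $\gamma>0$. We have $e^{\mathrm i\gamma S}=\prod_j(\cos\gamma+\mathrm ix_j\sin\gamma)$. Its Fourier weight is therefore distributed over the levels as $\mathrm{Bin}(M,\sin^2\gamma)$. Since $\sin^2\gamma\le\gamma^2$, the Chernoff bound shows that the weight above level $2\gamma^2M$ is at most $e^{-\gamma^2M/3}$. Truncation has $L_2$ error at most $\delta_*$, which proves the first claim.

For the second, let $k=\lfloor\gamma M/8\rfloor$, so that $M-k-1\le(1-\gamma/8)M$. By duality, the $L_1$ distance from $Pe^{\mathrm i\gamma S}$ to degree $M-k-1$ equals the maximum of $|\E[HPe^{\mathrm i\gamma S}]|$ over complex $H$ with $|H|\le1$ and no Fourier weight below level $M-k$. For such $H$, the function $U=HP$ has degree at most $k$. Hence
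\[
\Phi(y)=\E\Big[U\prod_j(1+yx_j)\Big]=\sum_I\hat U(I)\,y^{|I|}
\]
is a polynomial of degree at most $k$. For $y\in[-1,1]$ the product is a probability density, so $|\Phi(y)|\le1$. The maximum principle, applied to $w^{-k}\Phi((w+1/w)/2)$ on $|w|\ge1$, gives Bernstein's bound $|\Phi(\mathrm iy)|\le(y+\sqrt{1+y^2})^k$ for $y\ge0$. Finally, $\cos\gamma\le e^{-\gamma^2/2}$ and $\tan\gamma+\sec\gamma=\exp\int_0^\gamma\sec\le e^{2\gamma}$. Therefore
\[
|\E[Ue^{\mathrm i\gamma S}]|=(\cos\gamma)^M|\Phi(\mathrm i\tan\gamma)|\le e^{-\gamma^2M/2+2\gamma k}\le e^{-\gamma^2M/4}\le\delta_* .\qedhere
\]
\end{proof}

Now place signs $b\in\{\pm1\}^r$ on the $r=M^n$ leaves of a complete $M$-ary tree of depth $n$. For a node $v$, let $P_v$ be the product of the leaves below $v$. Let $P=P_{\rm root}$ be the parity of $b$, and let $S_n=\sum_{v\ne\rm root}P_v$.

\begin{lem}[Factoring the parity]\label{lem:tree}
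Let $0<|\gamma|\le1/2$, and suppose that $\delta=(9M)^ne^{-\gamma^2M/6}\le1$. Then $\Theta=e^{\mathrm i\gamma S_n}$ and $P\Theta$ are both $\delta$-close to degree $(16|\gamma|+e^{-|\gamma|n/8})\,r$.
\end{lem}

\begin{proof}
Let $\Theta_l$ and $P_l$ be the corresponding functions for a tree of depth $l$. We show by induction that $\Theta_l$ and $P_l\Theta_l$ are within $\delta_l=(9M)^l\delta_*$ of polynomials $Q$ and $Q'$ of degrees at most $d_lM^l$ and $d'_lM^l$. Here $d_0=0$, $d_0'=1$, and
\begin{equation}\label{eq:rec}
d_{l+1}=d_l+2\gamma^2(d'_l-d_l),\qquad d'_{l+1}=d_l+(1-|\gamma|/8)(d'_l-d_l).
\end{equation}
The gap $d'_l-d_l$ is multiplied at each step by $1-|\gamma|/8-2\gamma^2$, which is positive. So $0\le d'_l-d_l\le(1-|\gamma|/8)^l$. Summing gives $d_n\le16|\gamma|$ and $d'_n\le16|\gamma|+e^{-|\gamma|n/8}$, as required.

For $l=0$ we have $\Theta_0=1$ and $P_0=b_1$, and there is no error. For the inductive step, with $l<n$, define two linear maps on functions $u(x)=c_0+c_1x$ of a single sign:
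\[
Tu=c_0\Theta_l+c_1P_l\Theta_l=\Theta_l\,u(P_l),\qquad\tilde Tu=c_0Q+c_1Q'.
\]
Since $|\Theta_l|=1$ and $P_l$ is a uniform sign, $T$ preserves the $L_1$ norm. Since $|c_0|,|c_1|\le\|u\|_1$, we have $\|\tilde T-T\|_{1\to1}\le2\delta_l$. An $L_1\to L_1$ norm is attained at a point mass, so these norms multiply under tensor products. Using $2M\delta_l\le1$, we obtain
\[
\|\tilde T^{\otimes M}-T^{\otimes M}\|_{1\to1}\le(1+2\delta_l)^M-1\le4M\delta_l .
\]
Let the $M$ tensor factors correspond to the subtrees of the root. By the definition of the tree,
\[
\Theta_{l+1}=T^{\otimes M}\big(e^{\mathrm i\gamma\sum_jx_j}\big),\qquad
P_{l+1}\Theta_{l+1}=T^{\otimes M}\big(x_1\cdots x_M\,e^{\mathrm i\gamma\sum_jx_j}\big).
\]
In each formula, replace the argument by its approximation from Lemma~\ref{lem:phase}, which has $L_1$ norm at most $2$. Then replace $T$ by $\tilde T$. The total error is at most $\delta_*+8M\delta_l\le\delta_{l+1}$. The map $\tilde T^{\otimes M}$ sends a monomial of degree $j$ to a polynomial of degree at most $M^l(Md_l+j(d'_l-d_l))$. The degree bounds in Lemma~\ref{lem:phase} now give \eqref{eq:rec}.
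\end{proof}

\begin{lem}[Making one character complicated]\label{lem:encode}
For every $N$ and $\lambda,\delta\in(0,1)$, there are integers $r_0$ and $r\ge1/\lambda$ with the following property. For each nonzero $\xi\in\F_2^N$, there is a map $Z_\xi:\{\pm1\}^{r_0}\times\{\pm1\}^r\to\F_2^N$ such that:
\begin{itemize}
\item $Z_\xi$ is uniformly distributed;
\item $\chi_\xi\circ Z_\xi$ is the parity of the last $r$ bits;
\item $\chi_{\xi'}\circ Z_\xi$ is $\delta$-close to degree $\lambda r$ for every $\xi'\ne\xi$.
\end{itemize}
\end{lem}

\begin{proof}
Let $H_\xi=\{z:\chi_\xi(z)=1\}$, and pick $z_\xi\notin H_\xi$. Split the circle $\R/\mathbb Z$ into $2^{N-1}$ equal half-open arcs, starting at $0$. Let $\iota_\xi:\R/\mathbb Z\to H_\xi$ assign a different element to each arc. If $\xi'\notin\{0,\xi\}$, then $\chi_{\xi'}$ is nontrivial on $H_\xi$, so $u=\chi_{\xi'}\circ\iota_\xi$ is a $\pm1$-valued step function of mean zero. There are finitely many such $u$. Choose $j_0$ so that each is within $\delta/4$ in $L_1$ of its partial Fourier sum
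\[
\tilde u(\theta)=\sum_{1\le|j|\le j_0}c_je^{2\pi\mathrm ij\theta},\qquad|c_j|\le1 .
\]
The absence of a term $j=0$ is essential. We now choose the remaining parameters in order.

First take $K_0=2^{r_0}$, with $r_0\ge N$, so large that $2\pi j_0/K_0\le\lambda/64$, and that each $|u-\tilde u|$ has average at most $\delta/2$ on the multiples of $1/K_0$. The latter is possible by convergence of Riemann sums. Put $\gamma_j=2\pi j/K_0$. Next take $n\ge1$ with $e^{-\gamma_1n/8}\le\lambda/4$. Finally take $M$ so large that $(9M)^ne^{-\gamma_1^2M/6}\le\delta/(4j_0)$ and $r=M^n\ge2r_0/\lambda$.

Read the first $r_0$ bits as an integer $\omega\in\{0,\dots,K_0-1\}$, and place the other bits $b$ on the tree. Define
\[
\theta=\frac{\omega+S_n(b)}{K_0}\bmod1,\qquad Z_\xi=\iota_\xi(\theta)+\1(P=-1)\,z_\xi .
\]
The variable $\theta$ is uniform on the multiples of $1/K_0$ and is independent of $b$. Hence $Z_\xi$ is uniform, and $\chi_\xi\circ Z_\xi=P$.

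The case $\xi'=0$ is trivial. For $\xi'\notin\{0,\xi\}$, the function $\chi_{\xi'}\circ Z_\xi$ equals $u(\theta)P^e$ for some $e\in\{0,1\}$. It is therefore within $\delta/2$ of
\[
\sum_{1\le|j|\le j_0}c_j\,e^{\mathrm i\gamma_j\omega}\cdot P^ee^{\mathrm i\gamma_jS_n}.
\]
By Lemma~\ref{lem:tree}, each $P^ee^{\mathrm i\gamma_jS_n}$ is $\delta/(4j_0)$-close to degree $\lambda r/2$. Each factor $e^{\mathrm i\gamma_j\omega}$ has modulus one and degree at most $r_0\le\lambda r/2$. Summing the $2j_0$ errors completes the proof.
\end{proof}

\begin{lem}[Lifting disjoint spectra]\label{lem:lift}
Let $F,G:\F_2^N\to\R$ have disjoint spectra, with $G\not\equiv0$ and $\E G=0$. For all $C>1$ and $\delta>0$, there are $R,k\ge1$ and a uniformly distributed map $Z:\{\pm1\}^R\to\F_2^N$ such that $F\circ Z$ is $\delta$-close to degree $k$, while $G\circ Z$ has no Fourier weight below level $Ck$.
\end{lem}

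\begin{proof}
Let $\Gamma$ be the spectrum of $G$ and let $J=|\Gamma|$. Note that $0\notin\Gamma$. Apply Lemma~\ref{lem:encode} with $\lambda=1/(CJ)$ and an error $\delta'$ to be chosen. Give each $\xi\in\Gamma$ its own block of $r_0+r$ bits, and set $Z=\sum_{\xi\in\Gamma}Z_\xi$. This is uniformly distributed, and for every $\xi'$,
\[
\chi_{\xi'}\circ Z=\prod_{\xi\in\Gamma}\chi_{\xi'}\circ Z_\xi .
\]
The factors depend on disjoint blocks. Let $k=\lfloor J\lambda r\rfloor$, so that $1\le k\le r/C$.

If $\xi'\in\Gamma$, one factor is a parity of $r$ bits. Every monomial of the product then has degree at least $r\ge Ck$. This proves the claim about $G$.

If $\xi'\notin\Gamma$, each factor has modulus one and is $\delta'$-close to degree $\lambda r$. By independence of the blocks, the product is $((1+\delta')^J-1)$-close to degree $k$. Choosing $\delta'$ so that $((1+\delta')^J-1)\sum_{\xi'}|\hat F(\xi')|\le\delta$ proves the claim about $F$.
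\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
Take $F$ and $G$ from Lemma~\ref{lem:pair}, and apply Lemma~\ref{lem:lift} with $\delta=a^2-\|G-F\|_1$. Let $g=G\circ Z$, and let $f$ be a real polynomial of degree at most $k$ within $\delta$ of $F\circ Z$. Since $Z$ is uniform, $\|g\|_1=\|G\|_1$ and $\|g-f\|_1\le\|G-F\|_1+\delta=a^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The family.} Take $g,f,R,k$ from Theorem~\ref{thm:fourier} with $a=\sqrt{2\nu}$ and $C=8c$. For $n>R$, let $\X=\{\pm1\}^{R\times n}$ with the uniform marginal. Under $\mu$ the label is a fair coin. For a secret $\sigma\in[n]^R$, define
\[
g_\sigma(x)=g(x_{1,\sigma_1},\dots,x_{R,\sigma_R}),
\]
and define $f_\sigma$ similarly. Under $D_\sigma$ the label has conditional mean $g_\sigma$. The basis consists of all conjunctions of at most $k$ conditions $x_{i,j}=1$ from distinct rows, including the empty conjunction. Thus $n\le L\le(Rn+1)^k\le n^{2k}$.

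For $\beta\in[-1,1]^2$, take the weights $W_\pm=\beta_\pm(1\pm f_\sigma)$. They are combinations of basis functions, with coefficients whose $\ell_1$ norm is bounded by a constant $B$ depending only on $f$. The weighted objective differs from the linear metric by
\[
\tfrac12\big|\E[(f_\sigma-g_\sigma)(\beta_+h_+-\beta_-h_-)]\big|\le\tfrac12\|f-g\|_1\le\nu .
\]
So Assumption~\ref{asp} holds.

\emph{A single probe.} Fix $u:\X\to[-1,1]$, and write $\sigma(I)=\{(i,\sigma_i):i\in I\}$. By Cauchy--Schwarz and $\|g\|_2\le1$,
\[
\ip{g_\sigma}u^2=\Big(\sum_{|I|\ge Ck}\hat g(I)\,\hat u(\sigma(I))\Big)^2\le\sum_{|I|\ge Ck}\hat u(\sigma(I))^2 .
\]
For uniform $\sigma$, a given set of $l$ coordinates has the form $\sigma(I)$ with probability at most $n^{-l}$. By Parseval's identity,
\begin{equation}\label{eq:second}
\E_\sigma\ip{g_\sigma}u^2\le n^{-Ck}\le L^{-4c}.
\end{equation}

\emph{Adaptive probes.} Let $\tau=L^{-c}$. A statistical query can be written as $H_0(x)+y\,u(x)$ with $|u|\le1$, and its expectation is $\E H_0+\ip{g_\sigma}u$. A metric probe is a special case. Let the oracle answer $\E H_0$ whenever this is valid, and truthfully otherwise.

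Fix the learner's internal randomness, and consider the \emph{null run} in which every answer is $\E H_0$. Its probes $u_1,u_2,\dots$ and its output $s$ do not depend on $\sigma$. By \eqref{eq:second}, Markov's inequality and a union bound, all of these functions have correlation at most $\tau$ in absolute value with $g_\sigma$, except with probability $(L^c+1)L^{-2c}$. On that event the actual run equals the null run, and the regret is
\[
\tfrac12\big(\|g\|_1-\ip{g_\sigma}s\big)\ge\tfrac12(a-\eps-\tau)\ge\sqrt{\nu/2}-\eps
\]
for large $L$.

For live experiments, let the null run receive independent fair coins. A classifier $u$ is correct with probability $\frac12+\frac12\ip{g_\sigma}u$. So the two runs can be coupled to differ with probability at most $\frac12\sum_j\E|\ip{g_\sigma}{u_j}|\le L^c\cdot L^{-2c}$. The output of the null run is handled as before. In every model the failure probability tends to zero as $n\to\infty$.
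\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $\alpha$ be given by Assumption~\ref{asp} for accuracy, and let $f=f^\alpha_+-f^\alpha_-$. This is a combination of the $v_k$ whose coefficients have $\ell_1$ norm at most $B$. Applying the assumption to the classifiers $s$ and $-s$ gives $|\ip{g-f}s|\le2\nu$ for all $s$. Hence $\|g-f\|_1\le2\nu\le a^2$.

All the tests take values in $[-1,1]$. When an update is made, $\sigma\ip{g-p}u\ge2\tau$. Clipping cannot increase $|g-p|$, so $\|g-p\|_2^2$ drops by at least $8\tau^2-4\tau^2$. There are therefore at most $1/(4\tau^2)$ updates, which gives the bound on the number of probes.

At termination, the residual $\rho=g-p$ satisfies $|\ip\rho u|\le6\tau$ for every test $u$. Since $|w\rho|\le1$,
\begin{equation}\label{eq:var}
\E[w\rho^2]=\E[w\rho(g-f)]+\ip\rho{wf}-\ip\rho{wp}\le a^2+6\tau(B+1).
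\end{equation}
Next we bound the regret pointwise. Substitute $g=p+\rho$ into $|g|\le q/2+g^2/(2q)$, and subtract $g\sgn p=|p|+\rho\sgn p$. This gives
\[
|g|-g\sgn p\le\frac{(q-|p|)^2}{2q}+u_*\rho+\frac{\rho^2}{2q}.
\]
We have $q-|p|=\max\{a-(1-a)|p|,0\}$, which lies between $0$ and $\min\{a,q\}$. So the first term is at most $a/2$. Since $q\ge a/w$, the last term is at most $w\rho^2/(2a)$. Taking expectations and using \eqref{eq:var}, the regret is at most
\[
\frac12\Big(\frac a2+6\tau+\frac{a^2+6\tau(B+1)}{2a}\Big)\le\frac a2+\frac{3\tau(B+2)}a\le\sqrt{\nu/2}+\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:net}}

\begin{proof}
The $\ell_1$ ball of radius $B$ in $\R^{Lm}$ has an $\eps$-net of size at most $(1+2B/\eps)^{Lm}$. Some point $\alpha$ of the net has slack at most $\nu+\eps$ for accuracy. The plug-in classifier $\arg\max_if^\alpha_i(x)$ maximizes $\ip{f^\alpha}h$, so its regret is at most $2\nu+2\eps$. Estimate the accuracy of each plug-in classifier from the net to within $\eps$, and return the best. The sample bound follows from Hoeffding's inequality and a union bound.
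\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Set
\[
\eps_0=\frac\eps{12},\quad\tau'=\frac{\eps^2}{36B},\quad T=\Big\lceil\frac{81\kappa^2}{\eps^2}\Big\rceil,\quad n_0=\Big\lceil\frac{8\log(2dT/\delta)}{\tau'^2}\Big\rceil,\quad\tau=\frac{\zeta\tau'}2 .
\]
The algorithm makes $2dn_0T$ probes. Extend $\psi$ to $\R^m$ by $c\mapsto\sup_{c'\in[0,1]^m}(\psi(c')-\|c-c'\|)$, using the norm in which it is Lipschitz. The extension is concave. Its supergradients lie in $[-1,1]^m$, and in the Euclidean unit ball in the $\ell_2$ case.

Let $\varrho\le\kappa$ be the density ratio of the marginals. For $\beta\in[-1,1]^m$, define $g^\beta_i=\beta_i\,\varrho\,\eta^D_i$. Then $\ip{g^\beta}h=\sum_i\beta_iC^D_{ii}[h]$. Let $\bar g^\beta$ be $g^\beta$ with the mean of its $m$ coordinates subtracted, so that $\bar g^\beta(x)\in K$. Both $\perf$ and $\ip{g^\beta}{\cdot}$ are $1$-Lipschitz in the supremum norm on classifiers. We need two lemmas.

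\begin{lem}[Elicited derivatives]\label{lem:elicit}
With probability at least $1-\delta$, in every round $t$ there is an average $\beta$ of supergradients of $\psi$ such that $|y_k-\ip{\bar g^\beta}{v_k}|\le\tau'$ for all $k$, and
\[
\perf[h]\le\perf[h^t]+\ip{\bar g^\beta}{h-h^t}+4\eps_0\qquad\text{for all classifiers }h .
\]
\end{lem}

\begin{proof}
The coordinates of each $v_k$ lie in $[-1,1]$ and sum to zero. So $h_z$ is a classifier, and it is uniformly within $2\eps_0$ of $h^t$. Let $\beta(z)$ be the supergradient of least Euclidean norm at the diagonal confusion entries of $h_z$, and let $\beta=\E_z\beta(z)$. Concavity gives
\[
\perf[h]\le\perf[h_z]+\ip{g^{\beta(z)}}{h-h_z}\le\perf[h^t]+\ip{g^{\beta(z)}}{h-h^t}+4\eps_0 .
\]
Averaging over $z$ proves the second claim, since centering does not affect inner products with $h-h^t$.

The concave function $z_k\mapsto\perf[h_z]$ has derivative $\ip{g^{\beta(z)}}{v_k}$ almost everywhere. Hence the difference quotient in line 4 has mean $\ip{g^\beta}{v_k}=\ip{\bar g^\beta}{v_k}$. It lies in $[-1,1]$, and it is observed to within $\tau/\zeta=\tau'/2$. Hoeffding's inequality and a union bound over $k$ and $t$ prove the first claim.
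\end{proof}

\begin{lem}[Fitted gradient]\label{lem:fit}
If $|y_k-\ip{\bar g^\beta}{v_k}|\le\tau'$ for all $k$, then $\E\|\bar g^\beta-p^t\|_2^2\le4\kappa\nu+2B\tau'$.
\end{lem}

\begin{proof}
Write $\bar g=\bar g^\beta$ and $p=p^t$. Let $\alpha$ be given by Assumption~\ref{asp} for $\beta$, and put $f=\sum_k\alpha_kv_k$ and $u=\sum_k\hat\alpha_kv_k$. Then
\[
\E\|\bar g-p\|_2^2=\ip{\bar g-p}{\bar g-f}+\ip{\bar g-p}{f-u}+\ip{\bar g-p}{u-p}.
\]
For the first term, let $e=\bar g-f$. Apply the assumption to the classifiers that pick the largest and the smallest coordinate of $e(x)$. This gives $\E[\max_ie_i-\min_ie_i]\le2\nu$. The vector $\bar g(x)-p(x)$ sums to zero and has $\ell_1$ norm at most $4\kappa$. So the first term is at most $4\kappa\nu$.

For the second term, optimality of $\hat\alpha$ gives $\sum_k(\alpha_k-\hat\alpha_k)(\ip p{v_k}-y_k)\ge0$. So this term is at most $\|\alpha-\hat\alpha\|_1\tau'\le2B\tau'$.

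The third term is nonpositive, because $p(x)=\Pi_K(u(x))$ and $\bar g(x)\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a classifier $h$. At each $x$ we have $\|p^t\|_2\le2\kappa$ and $\|h-h^t\|_2^2\le2$. Let $\lambda=1/(\kappa\sqrt T)$ be the step size. Projection does not increase distances, so
\[
2\lambda\,p^t\cdot(h-h^t)\le\|h-h^t\|_2^2-\|h-h^{t+1}\|_2^2+4\lambda^2\kappa^2 .
\]
Summing over $t$ gives $\sum_t\ip{p^t}{h-h^t}\le3\kappa\sqrt T$. Now combine concavity of $\perf$, Lemmas~\ref{lem:elicit} and~\ref{lem:fit}, and Cauchy--Schwarz:
\[
\perf[h]-\perf[\hat h]\le\frac{3\kappa}{\sqrt T}+\sqrt{2(4\kappa\nu+2B\tau')}+4\eps_0\le\sqrt{8\kappa\nu}+\eps .\qedhere
\]
\end{proof}

\end{document}
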